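# Circulant Approximation on Scattered Data: The Limits of Approximate Kernel Selection by Fast Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel circulant matrix (MCM) approximation makes kernel selection quasi-linear, but its guarantees require inputs close to a lattice. We determine what it can achieve on randomly scattered inputs when the order of the examples, the level structure and the first column are all free. For a fixed Gaussian kernel, strong approximate consistency is possible exactly when the input distribution is uniform on an orbit of a compact abelian group of isometries. This excludes every distribution with a density. Nevertheless, MCMs can predict optimally. For $l$ examples in $[0,1]^d$, a target of smoothness $s\ge1$ and an input density of smoothness $\beta$, the best attainable prediction error is

$$l^{-2\bar s/(2\bar s+d)},\qquad \bar s=\min\Big\{s,\ \beta+1,\ \frac d{d-2}\Big\},$$

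where the last term is absent for $d\le2$. The bounds match up to constants, except for a logarithmic factor when $\beta+1$ is the unique minimum. One algorithm attains the upper bound in $O(l\log l)$ operations without knowing $s$ or $\beta$.

## 1 Introduction

The performance of a kernel method depends on its kernel, which is usually chosen by minimizing an error estimate over a set of candidates. Exact evaluation of such an estimate takes $O(l^3)$ operations per candidate with standard linear algebra. Approximate kernel selection replaces each kernel matrix by a structured matrix that is cheaper to handle. Ding and Liao [7] introduced approximate consistency to describe when this replacement becomes harmless as $l$ grows.

The fastest structure they considered is the multilevel circulant matrix. It arranges the examples in a periodic array, so that one fast Fourier transform diagonalizes every candidate. Their consistency theorems assume that the inputs approach an expanding lattice (assumption (H4) of [7]). For this reason their MCM experiments use only synthetic data. Learning problems, however, usually have scattered inputs.

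Scattered inputs have no preferred arrangement. There are $l!$ orderings and many level structures, and the failure of one says nothing about the others. This leaves two questions:

- Can some arrangement make an MCM reproduce the accurate criterion?
- If not, can selection among MCMs still achieve the prediction error of an unrestricted method?

We answer both, allowing every arrangement and every MCM. The first answer is a classification: reproducing the criterion forces the input distribution to carry the structure of a compact abelian group. The second is a sharp exponent: MCMs are minimax optimal if and only if $s\le\beta+1$ and $s(d-2)\le d$. Outside this range they lose a power of $l$, and linear targets already cause the loss.

Section 2 discusses earlier work. Section 3 presents the criteria and the algorithm. Section 4 states the theorems, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendices.

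## 2 Related Work and Contributions

Song and Xu [18] analyzed MCM approximation of kernel matrices for inputs near a lattice. It has since been used for kernel selection [6,7,8,9] and kernel logistic regression [23]. Exact circulant or Walsh structure is available when the inputs can be designed [19]. Another approach interpolates between scattered inputs and an auxiliary grid [12,22]. Its $l\times l$ matrices are not MCMs, and our lower bounds do not apply to it. We know of no earlier result that optimizes over all arrangements of a scattered sample.

The closest statistical results are one-dimensional. Cai and Brown [4] showed that wavelet shrinkage can treat a sorted uniform sample as equispaced. For a nonuniform sample, this estimates the target composed with the quantile function [3,13]. That function has smoothness $\beta+1$, so for $d=1$ our upper exponent is essentially known, with wavelets in place of MCMs. We obtain the exponent in every dimension and prove that no ordering improves it. We also find a second obstruction, which begins at $d=3$.

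The proofs use several earlier ideas:

- Matching by recursive bisection goes back to Ajtai, Komlós and Tusnády [1].
- Dick [5] showed that the Walsh coefficients of a smooth function are controlled by the positions of a few leading digits. We prove an analogue in the digits of the median tree of a nonuniform density.
- Our lower bounds combine Donoho's connection between oracle risk and compression, including his hypercube argument [10], with a covering argument as in [11]. The gain of one derivative also occurs in Wasserstein density estimation [16].
- Our classification uses a compactness argument in the spirit of the limit theory of transitive graphs and of functions on groups [14,21].

## 3 Approximate Kernel Selection with MCMs

The inputs $\mathbf x_1,\dots,\mathbf x_l\in[0,1]^d$ are independent with distribution $\rho$. When $\rho$ has a density, we also denote the density by $\rho$. For vectors indexed by the sample, put $\langle\mathbf u,\mathbf v\rangle=l^{-1}\sum_i u_i\bar v_i$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$.

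For a positive semidefinite matrix $\mathbf K$ and $\mu>0$, let $\mathbf H=\mathbf K(\mathbf K+\mu l\mathbf I)^{-1}$. The two criteria of [7] are

$$\mathcal C_1(\mathbf K)=\langle(\mathbf I-\mathbf H)\mathbf y,\mathbf y\rangle,\qquad
\mathcal C_2(\mathbf K)=\|(\mathbf I-\mathbf H)\dot{\mathbf y}\|^2+\frac{\sigma^2}{l}\operatorname{tr}\mathbf H^2. \tag{1}$$

The first is the minimal regularized empirical error. For the second, we assume $y_i=\dot y_i+\xi_i$, where $\dot y_i=f(\mathbf x_i)$ and the $\xi_i$ are independent $N(0,\sigma^2)$ noise with $\sigma>0$. Then $\mathcal C_2$ is the in-sample prediction error $\mathbb E_\xi\|\mathbf H\mathbf y-\dot{\mathbf y}\|^2$. Its usual unbiased estimate [15] is

$$\hat{\mathcal C}_2(\mathbf K)=\|(\mathbf I-\mathbf H)\mathbf y\|^2+\frac{2\sigma^2}{l}\operatorname{tr}\mathbf H-\sigma^2. \tag{2}$$

A *layout* consists of a group $G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_p}$ of order $l$, with all $m_j\ge2$, and a bijection $\pi:G\to\{1,\dots,l\}$. An *MCM for this layout* is a real positive semidefinite matrix $\mathbf U$ such that $U_{\pi(a),\pi(a')}$ depends only on $a-a'$. The characters of $G$, transported by $\pi$, form an orthonormal eigenbasis of every such matrix. Their entries have modulus one.

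Our algorithm uses $l=2^n$ and $n$ levels of size two. We write $G=\{-1,1\}^n$. Its characters are the Walsh functions $\chi_A(\epsilon)=\prod_{i\in A}\epsilon_i$ for $A\subseteq\{1,\dots,n\}$.

Given an integer $r\ge1$, let $b_r(A)$ be the $(r+1)$-th largest element of $A$, or $0$ if $|A|\le r$. With $\max\emptyset=0$, define

$$t_r(A)=\max A-b_r(A),\qquad \operatorname{lev}_r(A)=b_r(A)+t_r(A)/r.$$

Let $\mathbf U_{r,J}$ be the MCM whose eigenvalue on $\chi_A$ is

$$\mu l\,2^{\,r(J-\operatorname{lev}_r(A))}. \tag{3}$$

**Algorithm 1.** MCM Kernel Selection on Scattered Data

**Input:** $\{(\mathbf x_i,y_i)\}_{i=1}^l$ with $l=2^n$, and $\sigma^2$.

1. For $j=1,\dots,n$, split every current group of examples into its lower and upper halves in coordinate $1+((j-1)\bmod d)$.
2. Give each example the address $\epsilon\in\{-1,1\}^n$ that records its successive halves.
3. Compute the Walsh transform of the labels in this layout.
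4. Select $\hat{\mathbf U}$ minimizing $\hat{\mathcal C}_2(\mathbf U_{r,J})$ over $1\le r\le n$ and $0\le J\le n$.

**Output:** $\hat{\mathbf U}$ and its fitted values $\hat{\mathbf y}=\hat{\mathbf H}\mathbf y$.

Steps 1 and 2 build a balanced $k$-d tree [2]. With linear-time median finding they take $O(l\log l)$ operations, as do the Walsh transform and its inverse. In another $O(ln)$ operations we accumulate the number and the energy of the coefficients for every triple $(r,b_r,t_r)$. Each candidate then costs $O(n^2)$. The total is $O(l\log l)$.

## 4 Approximate Consistency on Scattered Data

### 4.1 Reproducing the Accurate Criterion

A kernel matrix approximation algorithm does not see the labels. We therefore measure its error uniformly over bounded labels, as the Nyström bounds of [7] do.

**Definition 1.** Fix $\gamma,\mu>0$, and let $\mathbf K$ be the kernel matrix of $\kappa(\mathbf x,\mathbf x')=e^{-\gamma|\mathbf x-\mathbf x'|^2}$. The *circulant discrepancy* is

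$$\Delta_l=\inf_{\text{layouts}}\ \inf_{\mathbf U}\ \max_{\mathbf y\in[-1,1]^l}|\mathcal C_1(\mathbf K)-\mathcal C_1(\mathbf U)|,$$

where $\mathbf U$ ranges over the MCMs for the layout.

The following theorem identifies when strong approximate consistency is possible, even along a subsequence of sample sizes. It is proved in Appendix A.

**Theorem 1.** *Let $\rho$ be any probability distribution on $[0,1]^d$. Almost surely, $\liminf_l\Delta_l=0$ if and only if $\rho$ is the invariant distribution on an orbit of a compact abelian group of isometries of $\mathbb R^d$.*

Such an orbit is a finite union of tori lying on a sphere. Circles, products of circles and the vertices of a box qualify. No distribution with a density does, and neither does the uniform distribution on a sphere of dimension at least two. There is no conflict with [7], where the inputs fill an expanding lattice.

### 4.2 Attaining the Optimal Prediction Error

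Theorem 1 leaves open whether an MCM can have a small value of $\mathcal C_2$ without imitating a prescribed kernel.

Fix $L\ge2$. Let $\mathcal F^s$ be the Hölder ball on $[0,1]^d$: partial derivatives of order at most $q=\lceil s\rceil-1$ are bounded by $L$, and those of order $q$ are $(s-q)$-Hölder with constant $L$. Let $\mathcal P^\beta$ be the set of densities in $\mathcal F^\beta$ that are at least $1/L$.

We assume $s\ge1$ and $\beta>0$, and put

$$\bar s=\min\{s,\ \beta+1,\ d/(d-2)\},$$

reading the last term as $\infty$ for $d\le2$. Positive constants $c,C$ depend only on $d,s,\beta,L,\sigma$ and may change from line to line.

**Definition 2.** A *layout rule* chooses a layout from the inputs. The *circulant risk* is

$$R_l=\inf_{\text{layout rules}}\ \sup_{\rho\in\mathcal P^\beta,\ f\in\mathcal F^s}\ \mathbb E\,\inf_{\mathbf U}\mathcal C_2(\mathbf U).$$

The inner infimum is an oracle that knows $f$ and may choose any MCM for the layout. A lower bound on $R_l$ therefore bounds the value of $\mathcal C_2$ at the selected matrix for every candidate set and every selection criterion.

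The next theorem is proved in Appendix B.

**Theorem 2.** *For $l=2^n$, every $\rho\in\mathcal P^\beta$ and every $f\in\mathcal F^s$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal C_2(\hat{\mathbf U})+\mathbb E\|\hat{\mathbf y}-\dot{\mathbf y}\|^2\le C\,l^{-2\bar s/(2\bar s+d)}.$$

The target need not be periodic, and the algorithm does not estimate the density. The converse is proved in Appendix C.

**Theorem 3.** *For all sufficiently large $l$,*

$$R_l\ge c\max\Big\{l^{-\frac{2s}{2s+d}},\quad (l\log l)^{-\frac{2\beta+2}{2\beta+2+d}},\quad l^{-\frac2d}\,\mathbf 1_{\{d\ge3\}}\Big\}.$$

*The last two bounds hold when $f$ is restricted to the $d$ coordinate functions. The last holds for each individual $\rho\in\mathcal P^\beta$.*

The unrestricted minimax rate is $l^{-2s/(2s+d)}$ [20]. Since $l^{-2/d}$ is this rate at $s=d/(d-2)$, the two theorems give our main conclusion.

**Corollary 1.** *Along $l=2^n$,*

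$$\lim\frac{\log R_l}{\log l}=-\frac{2\bar s}{2\bar s+d}.$$

*Unless $\beta+1<\min\{s,d/(d-2)\}$, we have $R_l\asymp l^{-2\bar s/(2\bar s+d)}$. In particular, MCMs attain the unrestricted minimax rate if and only if $s\le\beta+1$ and $s(d-2)\le d$.*

The formula suggests $\bar s=1$ when nothing is assumed about the inputs. The following theorem, proved in Appendix C, confirms this for $d\ge2$.

**Theorem 4.** *Let $d\ge2$ and $l=2^n$. Order the examples along a Peano curve, and use the binary digits of their ranks as the addresses in Algorithm 1. For every set of inputs and every $f\in\mathcal F^1$,*

$$\mathbb E_\xi\,\mathcal C_2(\hat{\mathbf U})+\mathbb E_\xi\|\hat{\mathbf y}-\dot{\mathbf y}\|^2\le Cl^{-2/(d+2)}.$$

*If $\rho$ ranges over all distributions in Definition 2, then $R_l\ge c(l\log l)^{-2/(d+2)}$ for every $s\ge1$ and all large $l$.*

## 5 Case Studies

This section evaluates the theorems in specific cases. We report no experiments. For uniformly distributed inputs, the limits are as follows.

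| Dimension $d$ | Largest $s$ with no loss | Rate for smoother targets |
|---|---|---|
| 1, 2 | unlimited | no saturation |
| 3 | 3 | $l^{-2/3}$ |
| 4 | 2 | $l^{-1/2}$ |
| 6 | 3/2 | $l^{-1/3}$ |
| 10 | 5/4 | $l^{-1/5}$ |

With $s=2$ and a Lipschitz density, MCMs are optimal exactly in dimensions one to four. With $d=2$, $s=3$ and $\beta=1$, the density is the obstruction: the exponent falls from $3/4$ to $2/3$.

The proof of Theorem 3 uses only two properties of the character bases: they are orthonormal, and there are polynomially many of them before reordering. The same lower bounds therefore hold for smoothers that are diagonal in a prescribed cosine or orthonormal wavelet basis after any reordering based on the inputs.

## 6 Conclusion

We have determined when MCMs can replace kernel matrices on scattered data. They reproduce the criterion $\mathcal C_1$ of a fixed Gaussian kernel only for distributions with abelian symmetry. Their best prediction error is governed by $\min\{s,\beta+1,d/(d-2)\}$, and a median tree followed by a Walsh transform attains this exponent adaptively.

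The results concern in-sample error in a fixed dimension, with one layout shared by all candidates. The matrices that attain the upper bound are designed for prediction and are not approximations of a Gaussian kernel matrix. When the density is the only obstruction, a logarithmic gap remains open.

## Appendix A: Proof of Theorem 1

Let $S=\operatorname{supp}\rho$. We work on the almost sure event that all inputs lie in $S$ and their empirical distributions converge weakly to $\rho$.

*Sufficiency.* After dividing by the stabilizer, we identify the orbit with a compact abelian Lie group $\mathbb T^k\times F$, where $F$ is finite. The kernel is translation invariant on this group.

Take $G=\mathbb Z_m^{k+1}\times F$. Map it homomorphically into the orbit by dropping one cyclic factor and embedding the others as roots of unity. As $m\to\infty$, the empirical distribution of the images $\mathbf z_a$ tends to $\rho$.

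On a compact set, weak convergence implies Wasserstein convergence. An optimal coupling of two uniform $l$-point measures can be chosen to be a permutation. Hence, for $l=|G|$, there are bijections $\pi$ with

$$l^{-1}\sum_a|\mathbf x_{\pi(a)}-\mathbf z_a|^2\to0.$$

The matrix $U_{\pi(a),\pi(a')}=\kappa(\mathbf z_a,\mathbf z_{a'})$ is an MCM. Since $\kappa$ is Lipschitz, $\|\mathbf K-\mathbf U\|_F/l\to0$. The resolvent identity gives $\Delta_l\le\|\mathbf K-\mathbf U\|_F/(\mu l)\to0$.

*Necessity.* Take a subsequence of MCMs whose discrepancies tend to zero. Let $\tilde{\mathbf H}$ be their smoothers and $\mathbf H$ that of $\mathbf K$. By polarization,

$$\sup_{\|\mathbf u\|_\infty,\|\mathbf v\|_\infty\le1}|\langle(\mathbf H-\tilde{\mathbf H})\mathbf u,\mathbf v\rangle|\to0, \tag{4}$$

also for complex vectors. Let $\mathcal T$ be the integral operator of $\kappa$ on $L_2(\rho)$. It is compact and positive. It is injective because the Fourier transform of the Gaussian is strictly positive.

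We have the identity

$$\mu\mathbf H\mathbf u=l^{-1}\mathbf K(\mathbf u-\mathbf H\mathbf u). \tag{5}$$

For $\|\mathbf u\|\le1$, it shows that $\mathbf H\mathbf u$ is the restriction to the sample of a function whose supremum and Lipschitz constant are bounded independently of $l$.

Order the characters $\chi_{l,j}$ by decreasing eigenvalue $\tau_{l,j}$ of $\tilde{\mathbf H}$. By Arzelà–Ascoli and a diagonal argument, we may assume that, for every $j$, $\tau_{l,j}\to\tau_j$ and the extension of $\mathbf H\chi_{l,j}$ converges uniformly to a function $F_j$. For $j\in I=\{j:\tau_j>0\}$, put $\phi_j=F_j/\tau_j$.

By (4), the sample mean of $|\mathbf H\chi_{l,j}-\tau_{l,j}\chi_{l,j}|$ tends to zero. These vectors are uniformly bounded, so $\|\chi_{l,j}-\phi_j\|\to0$ for $j\in I$. Passing to the limit gives three facts:

1. The $\phi_j$ are orthonormal in $L_2(\rho)$ and have modulus one on $S$.
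2. Every finite product of the $\phi_j$ and their conjugates has integral $0$ or $1$, because this holds for characters.
3. By (5), $\mu\tau_j\phi_j=(1-\tau_j)\mathcal T\phi_j$. Thus $\phi_j$ is an eigenfunction with eigenvalue $\lambda_j=\mu\tau_j/(1-\tau_j)$.

Compactness of $\mathcal T$ now implies $\tau_j\to0$.

We claim that the $\phi_j$ are complete. Otherwise $\mathcal T$ has a continuous unit eigenfunction $\phi$ orthogonal to all of them, with eigenvalue $\lambda>0$. Since $\|l^{-1}\mathbf K\phi-\lambda\phi\|\to0$, we have $\langle\mathbf H\phi,\phi\rangle\to\lambda/(\lambda+\mu)$. On the other hand, for each $k$,

$$\langle\tilde{\mathbf H}\phi,\phi\rangle\le\sum_{j\le k}\tau_{l,j}|\langle\phi,\chi_{l,j}\rangle|^2+\tau_{l,k+1}\|\phi\|^2\longrightarrow\tau_{k+1}.$$

For large $k$ this contradicts (4). Mercer's theorem therefore gives

$$\kappa(\mathbf x,\mathbf x')=\sum_{j\in I}\lambda_j\phi_j(\mathbf x)\overline{\phi_j(\mathbf x')}\qquad(\mathbf x,\mathbf x'\in S). \tag{6}$$

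Consider the continuous map $\Phi=(\phi_j):S\to\mathbb T^I$. By fact 2, every Fourier coefficient of the image of $\rho$ is $0$ or $1$. The characters with coefficient $1$ are those equal to $1$ on $\Phi(S)$, so they form a group. Haar measure on its annihilator $\Gamma$ has the same Fourier coefficients. Hence the image of $\rho$ is this Haar measure, and $\Phi(S)=\Gamma$.

By (6), $\Phi(\mathbf x)=\Phi(\mathbf x')$ implies $\kappa(\mathbf x,\mathbf x')=1$. Thus $\Phi$ is a homeomorphism onto $\Gamma$. Translations of $\Gamma$ act transitively on $S$ and preserve both $\rho$ and $\kappa$, so they preserve distances. Each extends uniquely to an isometry of the affine hull of $S$, and then to $\mathbb R^d$ by fixing the orthogonal directions. These extensions form the required group. ∎

## Appendix B: Proof of Theorem 2

Put $s_1=\min\{s,\beta+1\}$, $\beta_0=\min\{\beta,1\}$, $h_j=2^{-j/d}$ and $r=\lceil4s_1\rceil$. We compare the sample tree with the median tree of $\rho$, and then bound the Walsh coefficients of $f$ in the latter tree.

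### B.1 The Population Tree and the Sample Tree

Describe a box by its center $\mathbf z$ and its half-widths $\mathbf w$. Cut coordinate $\nu$ at $z_\nu+\theta w_\nu$, and keep the lower part if $\epsilon=-1$ or the upper part if $\epsilon=1$. The update is

$$z_\nu\leftarrow z_\nu+\tfrac12w_\nu(\theta+\epsilon),\qquad w_\nu\leftarrow\tfrac12w_\nu(1-\epsilon\theta). \tag{7}$$

Rescale the box to $[-1,1]^d$, and let $q$ be a weight on it with values in $[1/(2L),2L]$. Its normalized marginal distribution function has slope between $c$ and $C$. Hence the cut $\theta(q,p)$ that leaves a fraction $p$ of the mass below it satisfies

$$|\theta(q,p)-\theta(q',p')|\le C\big(\|q-q'\|_\infty+|p-p'|\big),\qquad|\theta(q,\tfrac12)|\le1-c. \tag{8}$$

The *population tree* starts at $Q_0=[0,1]^d$ and cuts the coordinates cyclically at the conditional medians of $\rho$. For an address $\epsilon$, denote its boxes by $Q_j$ and its cuts by $\theta_j$. Let $T(\epsilon)$ be the center of $Q_n$.

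The second inequality of (8) makes the diameters decrease geometrically. The first, applied with a constant $q'$, gives $|\theta_j|\le C(\operatorname{diam}Q_{j-1})^{\beta_0}$. Thus $\sum_j|\theta_j|\le C$. By (7), every side of $Q_j$ has length between $ch_j$ and $Ch_j$.

**Lemma 1.** *Fix $\epsilon$ and $j$. Starting from $Q'_j=Q_j$, form boxes $Q'_i$ with the same coordinates and signs as the population tree, but let cut $i$ leave a $\rho$-fraction $p_i$ below it. Let $\delta_i$ be the largest difference between corresponding endpoints of $Q_i$ and $Q_i'$. Then*

$$\delta_i\le C\sum_{k=j+1}^ih_k|p_k-\tfrac12|.$$

*Proof.* Write $Q=Q_{i-1}$, $Q'=Q'_{i-1}$, $h=h_{i-1}$ and $\delta=\delta_{i-1}$. Suppose first that $\delta\le c_0h$, with $c_0$ small. Let $M,M'$ be the $\rho$-medians of the two boxes in the coordinate $\nu$ being cut.

The symmetric difference of the boxes has volume at most $C\delta h^{d-1}$. So the function $u\mapsto\int_{Q'}\operatorname{sgn}(x_\nu-u)\rho$ has size at most $C\delta h^{d-1}$ at $M$. Its slope is at most $-ch^{d-1}$ on the range of $x_\nu$ in $Q'$, which contains $M$. Therefore $|M-M'|\le C\delta$.

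Let $\psi=M-z_\nu$ and $\psi'=M'-z'_\nu$. Let $V,V'$ be the volumes of the cross-sections, and put $\bar\rho=\rho(\mathbf z)$. The median equation is

$$2\bar\rho\,\psi=V^{-1}\int_Q\operatorname{sgn}(x_\nu-M)(\rho-\bar\rho),$$

and the primed equation holds with the same $\bar\rho$. On both boxes $|\rho-\bar\rho|\le Ch^{\beta_0}$. The two integrands, extended by zero, differ on a set of volume at most $C\delta h^{d-1}$. Also $|V/V'-1|\le C\delta/h$. Subtraction gives $|\psi-\psi'|\le Ch^{\beta_0}\delta$.

The midpoints differ by at most $\delta$. By (8), replacing the median by the $p_i$-quantile moves the cut by at most $Ch|p_i-\frac12|$. Hence

$$\delta_i\le(1+Ch_i^{\beta_0})\delta_{i-1}+Ch_i|p_i-\tfrac12|.$$

Since $\sum_ih_i^{\beta_0}\le C$, this proves the lemma up to and including the first $i$ with $\delta_i>c_0h_i$. If such an $i$ exists, nesting gives $\delta_k\le\delta_i+\operatorname{diam}Q_i\le C\delta_i$ for all $k>i$. ∎

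**Lemma 2.** *For the layout of Algorithm 1 and every $\epsilon$,*

$$\mathbb E|\mathbf x_{\pi(\epsilon)}-T(\epsilon)|^2\le C\big(l^{-2/d}+l^{-1}\log^2l\big).$$

*Proof.* Ties have probability zero. We describe the same splits in a way that preserves conditional independence. Mark $\mathbf x_l$.

Inductively, a box at depth $i-1$ holds one marked point and $2^{n-i+1}-1$ unmarked points. Cut it at the median of the unmarked points. Mark this median point and assign it to the child that does not contain the old marked point. Each child then has one marked point, and the children hold exactly the lower and upper halves used by Algorithm 1.

Given the previous marked points on the path, the unmarked points in the current box are independent draws from $\rho$ restricted to that box. Thus $p_i$ has the distribution $\mathrm{Beta}(2^{n-i},2^{n-i})$, and $\mathbb E(p_i-\frac12)^2\le2^i/l$.

The point $\mathbf x_{\pi(\epsilon)}$ lies in the closed box $Q_n'$. Lemma 1 with $j=0$ and Minkowski's inequality bound its root mean square distance from $T(\epsilon)$ by

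$$Ch_n+Cl^{-1/2}\sum_{i=1}^n2^{i(1/2-1/d)}\le C\big(l^{-1/d}+l^{-1/2}\log l\big).\qquad∎$$

### B.2 Walsh Coefficients in the Population Tree

For a function $u$ on $\{-1,1\}^n$, write $\hat u(A)=\langle u,\chi_A\rangle$. Let $D_iu$ be half the change in $u$ when $\epsilon_i$ is flipped. Then

$$\sum_{A\ni i}\hat u(A)^2=\|D_iu\|^2. \tag{9}$$

**Lemma 3.** *For $g=f\circ T$ and all integers $b,t\ge0$,*

$$\sum_{A:\ b_r(A)=b,\ t_r(A)=t}\hat g(A)^2\le C\,2^{-(2s_1b+t)/d}. \tag{10}$$

*Proof.* The empty set contributes at most $L^2$. Every other set in the sum contains $i=b+t$, and $|D_ig|\le Ch_i$. This proves (10) when $b$ is at most a fixed constant.

We may therefore assume that $j=b-1$ is large, so that $h=h_j$ is small. Each set in the sum has $r+1$ elements greater than $j$. We approximate $g$ by a function that is almost a polynomial of degree $r$ in the signs after position $j$.

*Step 1: replace the density and the target by polynomials.* Fix a population box $Q_j$, with center $\mathbf z^0$. Let $\rho^0$ and $f^0$ be the Taylor polynomials at $\mathbf z^0$ of degrees $\lceil\beta\rceil-1$ and $\lceil s\rceil-1$. Their coefficients are bounded. On $Q_j$ we have $|\rho-\rho^0|\le Ch^\beta$, and $f-f^0$ has Lipschitz constant at most $Ch^{s-1}$.

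Continue the tree from $Q_j$ using the medians of $\rho^0$, and denote the resulting objects by primes. As for the population tree, the sides of $Q'_k$ are of order $h_k$. Each primed cut leaves a $\rho$-fraction $\frac12+O(h^\beta)$ below it. Lemma 1 gives

$$\delta_k\le Ch^{1+\beta},\qquad|T-T'|\le Ch^{1+\beta}.$$

The polynomial $\rho^0$ is Lipschitz. Hence $\rho$ rescaled from $Q_{k-1}$ and $\rho^0$ rescaled from $Q'_{k-1}$ differ by at most $Ch^\beta$. By (8), $|\theta_k-\theta'_k|\le Ch^\beta$. Taking logarithms in the width recursion (7) gives

$$|\mathbf w_k-\mathbf w'_k|\le C(k-j)h^\beta h_k.$$

The displacements of the two centers at step $k$ therefore differ by at most $C(k-j)h^\beta h_k$. Steps before $i$ do not depend on $\epsilon_i$. Summing over $k\ge i$ yields

$$|D_i(T-T')|\le C(i-j)h^\beta h_i.$$

Put $g'=f^0\circ T'$. Then

$$g-g'=(f-f^0)\circ T+\Big(\int_0^1\nabla f^0\big(T'+u(T-T')\big)\,du\Big)\cdot(T-T').$$

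Since $|D_iT|,|D_iT'|\le Ch_i$, it follows that

$$|D_i(g-g')|\le C(i-j)h^{s_1-1}h_i\le Ch^{s_1}2^{-(i-j)/(2d)}. \tag{11}$$

*Step 2: let the signs be complex.* Consider complex $\mathbf z,\mathbf w$ with $|\mathbf z-\mathbf z^0|,|\mathbf w|<c_1$, where $c_1$ is small. Writing $\circ$ for the coordinatewise product,

$$\rho^0(\mathbf z+\mathbf w\circ\mathbf u)/\rho^0(\mathbf z)=1+O(|\mathbf w|)$$

whenever all $|u_k|\le1$. Average this polynomial over $u_k\in[-1,1]$ for $k\ne\nu$, and call the result $q(u_\nu)$. The median equation is

$$\int_{-1}^\theta q-\int_\theta^1q=0.$$

Its left side is $2\theta+O(|\mathbf w|)$ on the closed unit disc. By Rouché's theorem it has exactly one root there. This root is holomorphic in $(\mathbf z,\mathbf w)$, satisfies $|\theta|\le C|\mathbf w|$, and is the median cut for real boxes.

Now run (7) from $Q_j$ with this root and with complex signs $|\epsilon_k|\le R=c_2/h$ for $k>j$. Let $|\mathbf w_j|\le C_0h$. We claim that $|\mathbf w_k|\le4C_0h_k$ and $|\mathbf z_k-\mathbf z^0|<c_1$ throughout. If this holds before step $k$, then

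$$|\mathbf w_k|\le2C_0h_k\exp\Big(R\sum_{j<m\le k}|\theta_m|\Big)\le2C_0h_ke^{Cc_2},\qquad|\mathbf z_k-\mathbf z^0|\le C(h+c_2).$$

The induction closes if we first choose $c_2$ small and then $j$ large. We also take $j$ large enough that $R\ge2$.

Thus $g'$ extends to a bounded holomorphic function on the polydisc of radius $R$. Apply Cauchy's estimate to $\zeta\mapsto g'(\zeta\epsilon_{j+1},\dots,\zeta\epsilon_n)$. It bounds the homogeneous Taylor term of degree $k$ by $CR^{-k}$ at every sign vector. So $g'$ is within $Ch^{r+1}$ of a polynomial of degree at most $r$ in $\epsilon_{j+1},\dots,\epsilon_n$.

*Step 3: combine the boxes.* Define $g'$ and its approximating polynomial in this way on every box of depth $j$. The resulting piecewise polynomial has no Walsh coefficient on sets with more than $r$ elements greater than $j$. By this and (9), the energy of $g'$ on the sets in (10) is at most

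$$C\min\{h^{2r+2},h_i^2\}\le Ch^{r+1}h_i\le Ch^{2s_1}2^{-(i-j)/d}.$$

By (9) and (11), the same bound holds for $g-g'$. Since $j=b-1$ and $i-j=t+1$, this proves (10). ∎

### B.3 Selection

The following standard estimate is included for completeness.

**Lemma 4.** *Fix the inputs, and let $\hat{\mathbf U}$ minimize $\hat{\mathcal C}_2$ among $N$ nonzero candidates. Then both $\mathbb E_\xi\,\mathcal C_2(\hat{\mathbf U})$ and $\mathbb E_\xi\|\hat{\mathbf y}-\dot{\mathbf y}\|^2$ are at most $3\min_{\mathbf U}\mathcal C_2(\mathbf U)+80N\sigma^2/l$.*

*Proof.* For each candidate, define

$$Z=\hat{\mathcal C}_2-\mathcal C_2-(\|\boldsymbol\xi\|^2-\sigma^2),\qquad Z'=\|\mathbf H\mathbf y-\dot{\mathbf y}\|^2-\mathcal C_2.$$

These are the centered versions of

$$2\langle(\mathbf I-\mathbf H)^2\dot{\mathbf y},\boldsymbol\xi\rangle-\langle(2\mathbf H-\mathbf H^2)\boldsymbol\xi,\boldsymbol\xi\rangle
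\quad\text{and}\quad
-2\langle\mathbf H(\mathbf I-\mathbf H)\dot{\mathbf y},\boldsymbol\xi\rangle+\langle\mathbf H^2\boldsymbol\xi,\boldsymbol\xi\rangle.$$

Since $0\preceq\mathbf H\preceq\mathbf I$, each has variance at most $8\sigma^2\mathcal C_2/l$. Let $W$ be the sum of $(Z^2+Z'^2)/\mathcal C_2$ over the candidates. Then $\mathbb EW\le16N\sigma^2/l$, and $|Z|,|Z'|\le\mathcal C_2/4+W$ for every candidate.

By the choice of $\hat{\mathbf U}$, we have $\frac34\mathcal C_2(\hat{\mathbf U})\le\frac54\min\mathcal C_2+2W$. Also $\|\hat{\mathbf y}-\dot{\mathbf y}\|^2\le\frac54\mathcal C_2(\hat{\mathbf U})+W$. Both quantities are therefore at most $3\min\mathcal C_2+5W$. ∎

*Proof (Theorem 2).* We may assume $n\ge r$. Let $\mathbf H$ be the smoother of $\mathbf U_{r,J}$. By (3), its eigenvalue on a character of level $v=b+t/r$ is $(1+2^{r(v-J)})^{-1}$.

Since $r\ge4s_1$, the right side of (10) is at most $C2^{-2s_1v/d}2^{-t/(2d)}$. Summing geometric series, first in $b$ and then in $t$, gives

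$$\|(\mathbf I-\mathbf H)g\|^2\le C\sum_{t\ge0}2^{-t/(2d)}\sum_{b\ge0}2^{-2s_1v/d}\min\{1,2^{2r(v-J)}\}\le C2^{-2s_1J/d}. \tag{12}$$

At most $2^b(t+1)^r$ sets have given values of $b$ and $t$. Hence

$$\operatorname{tr}\mathbf H^2\le\sum_{t\ge0}(t+1)^r2^{-t/r}\sum_{b\ge0}2^v\min\{1,2^{2r(J-v)}\}\le C2^J. \tag{13}$$

As $f$ is Lipschitz, Lemma 2 bounds $\mathbb E\|\dot{\mathbf y}-g\|^2$. We obtain

$$\mathbb E\,\mathcal C_2(\mathbf U_{r,J})\le C\Big(2^{-2s_1J/d}+\frac{2^J}l+l^{-2/d}+\frac{\log^2l}l\Big).$$

Choose $2^J\asymp l^{d/(2s_1+d)}$ and apply Lemma 4 with $N=n(n+1)$. The resulting bound is $C(l^{-2s_1/(2s_1+d)}+l^{-2/d})\le Cl^{-2\bar s/(2\bar s+d)}$. ∎

## Appendix C: Proofs of Theorem 3 and Theorem 4

For a layout and a target $f$, put

$$\Lambda(f)=\sum_\chi\min\{|\langle\dot{\mathbf y},\chi\rangle|^2,\ \sigma^2/l\}.$$

For $a,b\ge0$ and real $\tau$, we have $(1-\tau)^2a+\tau^2b\ge\frac12\min\{a,b\}$. Thus every MCM for the layout satisfies

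$$\mathcal C_2(\mathbf U)\ge\Lambda(f)/2. \tag{14}$$

Let $\Lambda_*$ be the sum of $\Lambda(f)$ over the $d$ coordinate functions. The next lemma shows that a small $\Lambda_*$ gives a short description of the sample as an unordered set. The description omits $\pi$, so it covers all $l!$ orderings at no cost.

**Lemma 5.** *Let $l\ge d$ and $\delta\ge1/l$. There is a deterministic family $\mathcal Z_\delta$ of $l$-point multisets in $\mathbb R^d$ such that*

$$\log|\mathcal Z_\delta|\le C(1+l\delta^2)\log l,$$

*with the following property. If some layout has $\Lambda_*\le\delta^2$, then the inputs can be matched to a member of $\mathcal Z_\delta$ with root mean square distance at most $2\delta$.*

*Proof.* Expand the $d$ coordinate vectors in characters, and keep the coefficients whose squared modulus exceeds $\sigma^2/l$. At most $l\delta^2/\sigma^2$ are kept, and the discarded energy is at most $\delta^2$.

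The coefficients have modulus at most one. Round their real and imaginary parts to multiples of $l^{-2}$. This adds at most $\sqrt{dl}\,l^{-2}\le\delta$ to the error. The real part of the resulting sum is a map $P:G\to\mathbb R^d$ with

$$l^{-1}\sum_a|\mathbf x_{\pi(a)}-P(a)|^2\le4\delta^2.$$

The multiset $P(G)$ is determined by the level sizes and by the kept coordinates, characters and rounded coefficients. There are at most $l^2$ ordered factorizations of $l$, by induction and $\sum_{m\ge2}m^{-2}<1$. Each kept term has at most $dl(2l^2+1)^2$ possibilities. The bound follows. ∎

*Proof (Theorem 3).* We prove the three bounds in reverse order.

*The bound $l^{-2/d}$.* Let $d\ge3$, fix $\rho\in\mathcal P^\beta$, and take $\delta=c_3l^{-1/d}$. If some layout has $\Lambda_*\le\delta^2$, then Lemma 5 and Markov's inequality place at least half of the inputs within $3\delta$ of a member of $\mathcal Z_\delta$.

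The $3\delta$-neighborhood of a fixed member has probability at most $Ll(6\delta)^d$. This is at most $1/16$ for small $c_3$. The chance that it contains half of the inputs is then at most $2^l16^{-l/2}=2^{-l}$. Therefore

$$\Pr\{\text{some layout has }\Lambda_*\le\delta^2\}\le\exp(Cl^{1-2/d}\log l)\,2^{-l}\to0.$$

By (14), for every layout rule and all large $l$, some coordinate function has $\mathbb E\inf_{\mathbf U}\mathcal C_2(\mathbf U)\ge\delta^2/(4d)$.

*The bound involving $\beta$.* Fix a smooth function $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. For $1/h\in\mathbb N$, divide the cube into $m=h^{-d}$ cells with lower corners $\mathbf a_v$. Put $\varphi_v(\mathbf x)=\varphi((\mathbf x-\mathbf a_v)/h)$.

Let $\omega\in\{-1,1\}^m$ be uniformly random, and take

$$\rho_\omega=1+ah^\beta\sum_v\omega_v\varphi_v,\qquad h\asymp(l\log l)^{-1/(2\beta+2+d)},\qquad\delta=c_4h^{\beta+1}.$$

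For a small constant $a$, every $\rho_\omega$ belongs to $\mathcal P^\beta$.

Under $\rho_\omega$, the sample mean of $\varphi_v$ has expectation $a\omega_vh^{\beta+d}$ and variance at most $Lh^d/l$. The expected sum over $v$ of its absolute deviations is thus at most $C(lh^d)^{-1/2}=o(h^\beta)$.

The supports of the $\varphi_v$ are disjoint, so

$$\sum_v|\varphi_v(\mathbf x)-\varphi_v(\mathbf x')|\le C|\mathbf x-\mathbf x'|/h.$$

If some layout has $\Lambda_*\le\delta^2$, Lemma 5 therefore provides $Z\in\mathcal Z_\delta$ with

$$\sum_v\Big|l^{-1}\sum_{\mathbf z\in Z}\varphi_v(\mathbf z)-a\omega_vh^{\beta+d}\Big|\le(Cc_4+o_P(1))h^\beta.$$

Associate with $Z$ the vector of signs of its $m$ averages, breaking ties by $+1$. Each disagreement with $\omega$ contributes at least $ah^{\beta+d}$ to the left side. For small $c_4$, outside an event of vanishing probability, there are at most $m/4$ disagreements.

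By Hoeffding's inequality, a fixed sign vector is this close to $\omega$ with probability at most $e^{-m/8}$. Moreover,

$$\log|\mathcal Z_\delta|\le C\log l+Cc_4^2m\le m/16$$

for small $c_4$ and large $l$. Hence, with probability tending to one, every layout has $\Lambda_*>\delta^2$. Averaging over $\omega$ and using (14) gives the second bound, again for a coordinate function.

*The bound involving $s$.* Let $\rho$ be uniform, $h\asymp l^{-1/(2s+d)}$ and $f_\omega=ah^s\sum_v\omega_v\varphi_v$. For small $a$, every $f_\omega$ belongs to $\mathcal F^s$. The inputs and the layout are now independent of $\omega$.

By Bernstein's inequality and a union bound, with probability tending to one, $h^d/2\le\|\varphi_v\|^2\le2h^d$ for every $v$. Condition on such inputs. The sample vectors $\varphi_v$ are orthogonal. Bessel's inequality and Parseval's identity show that $V_\chi=\mathbb E_\omega|\langle f_\omega,\chi\rangle|^2$ satisfies

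$$V_\chi\le2a^2h^{2s+d}\le C/l,\qquad\sum_\chi V_\chi\ge a^2h^{2s}/2.$$

The fourth absolute moment of the Rademacher sum $\langle f_\omega,\chi\rangle$ is at most $3V_\chi^2$. By the Paley–Zygmund inequality, its squared modulus is at least $V_\chi/2$ with probability at least $1/12$. Therefore

$$\mathbb E_\omega\Lambda(f_\omega)\ge c\sum_\chi V_\chi\ge ch^{2s}.$$

Together with (14), this gives the first bound. ∎

*Proof (Theorem 4).* Take a Peano curve, that is, a surjection $[0,1]\to[0,1]^d$ that is Hölder of order $1/d$ [17]. Sort the inputs by chosen preimages, and let $\epsilon_1$ record the most significant digit of the rank in $\{0,\dots,l-1\}$.

The first $j$ digits divide the sample into $2^j$ consecutive blocks. Their parameter intervals have total length at most one. Since $2/d\le1$, Jensen's inequality bounds the mean squared diameter of the blocks by $C2^{-2j/d}$.

Thus $\|D_i\dot{\mathbf y}\|^2\le Ch_i^2$. By (9), inequality (10) holds for $g=\dot{\mathbf y}$ with $s_1=1$ and $r=4$. The upper bound follows from (12), (13) and Lemma 4.

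For the lower bound, repeat the second part of the preceding proof with $\beta=0$. The functions $\rho_\omega$ are still bounded densities, and $lh^d\to\infty$, so every step remains valid. ∎
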